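\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Certified Unlearning\\ for Noisy Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a user asks for a record to be deleted, a model trained on that record should be updated until it is hard to distinguish from a model retrained without it. Chien, Wang, Chen and Li proved such a guarantee, in R\'enyi divergence, for fine-tuning with projected noisy stochastic gradient descent on strongly convex losses. Their proof uses ergodic theory of Markov chains, privacy amplification by iteration, Wasserstein distance tracking and the weak triangle inequality for R\'enyi divergence. We give a self-contained proof that needs none of these. We delay the retraining run so that it ends together with the unlearning run, drive both with the same noise, and apply the Gaussian mechanism once, at the last step. This proves their theorem in full, with a bound smaller by a factor of more than two. The same argument handles sequential and batch requests after finite training.
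\end{abstract}

\section{Introduction}

Data protection laws allow users to withdraw their data, and a trained model may still reveal a record after it has left the dataset. Retraining after every request solves this problem at a high cost. Certified unlearning~\cite{ginart,guo,neel} asks for a cheaper update whose output is provably close in distribution to that of retraining, in the sense used in differential privacy.

A natural candidate is to train with projected noisy stochastic gradient descent (PNSGD) for $T$ epochs on a dataset $\cD$, and to continue for $K$ epochs on the updated dataset $\cD'$ when a request arrives. The main theorem of Chien, Wang, Chen and Li~\cite[Theorem~3.2]{chien} certifies this procedure for smooth, strongly convex losses and cyclic mini-batches. It compares a run of $T+K$ epochs with a retraining run of only $T$ epochs, and their proof connects the two through the stationary distribution of PNSGD on $\cD'$. They construct this distribution using Harris recurrence~\cite{meyn} and bound infinite Wasserstein ($W_\infty$) distances to it. They then convert these distances into R\'enyi divergences by two applications of privacy amplification by iteration~\cite{feldman,altschuler}, and join the results by the weak triangle inequality~\cite{mironov}.

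Our key observation is that the two runs can be compared directly if retraining starts $K$ epochs late (Figure~\ref{fig:idea}). The delay does not change the law of the retrained model. The runs now visit the same mini-batches at the same times and end together, so we may give them the same noise. Their distance then obeys a deterministic linear recursion. Just before the last noise vector is added they are close for every realization of the noise, and this one Gaussian vector already yields the claimed bound.

The proof therefore consists of one recursion and one Gaussian integral. It involves only the two runs named in the theorem and only one R\'enyi order. Section~\ref{sec:single} gives it in full, with the elementary facts it uses proved in Appendices~\ref{apx:def}--\ref{apx:epoch}. The rest of the paper draws consequences, including a guarantee for multiple requests that does not assume training has converged.

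\begin{figure}[t]
\centering
\begin{tabular}{lccc}
\toprule
Epochs & $1,\dots,K$ & $K+1,\dots,T$ & $T+1,\dots,T+K$\\
\midrule
Learning, then unlearning & $\cD$ & $\cD$ & $\cD'$\\
Retraining & not started & $\cD'$ & $\cD'$\\
\midrule
Bound on the distance & $2R$ at the end & $\delta\mapsto q\delta+\beta$ & $\delta\mapsto q\delta$\\
\bottomrule
\end{tabular}
\caption{Overview of the proof when $K<T$. An epoch contracts the distance between the runs by a factor $q<1$, and the replaced record adds at most $\beta$ to it.}
\label{fig:idea}
\end{figure}

\subsection{Related Works}

\textbf{Unlearning with gradient methods.} The theorem proved here is due to Chien et al.~\cite{chien}, and we know of no earlier proof other than theirs. Our argument follows the pattern of Descent-to-Delete by Neel et al.~\cite{neel}, who bound the distance between unlearned and retrained parameters and hide it with output noise. Mu and Klabjan~\cite{mu} extend that pattern to SGD by coupling the unlearning and retraining trajectories, and obtain $(\epsilon,\delta)$ guarantees for algorithms that add noise only at the end. We show that the pattern also suffices for the PNSGD theorem, with no change to the algorithm. Benarroch, Atif and Capp\'e~\cite{benarroch1,benarroch2} give finite-time certificates for noisy fine-tuning without stationary distributions. They rely on shifted interpolation~\cite{bok}, and their reference is a run as long as the actual one, rather than retraining for $T$ epochs.

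\textbf{Couplings of noisy iterations.} Both of our lemmas are known. Lemma~\ref{lem:epoch} is the stability recursion of Hardt, Recht and Singer~\cite{hardt}, applied to cyclic batches by Wu et al.~\cite{wu} and, with shared noise, in~\cite[Lemmas~3.3 and~3.4]{chien}. Lemma~\ref{lem:gauss} is the Gaussian mechanism~\cite{mironov} with random means; see the shift-reduction lemma of~\cite{feldman} and~\cite[Corollary~3.1 and Theorem~4.5]{pierquin}. Using only the last noise vector is implicit in the geometric bound of~\cite[Proposition~2.10]{altschuler}, which is what amplification by iteration gives when the whole shift is spent in the final step. Other proofs of amplification by iteration~\cite{balle,chewi,bok} spread the shift over many steps, which is not needed here. Sharing randomness between runs that start at different times and end together is the device behind coupling from the past~\cite{propp}. Our contribution is to combine these ideas into a direct proof of the finite-time theorem.

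\section{Preliminaries}

A dataset is a tuple $\cD=(\mathbf d_1,\dots,\mathbf d_n)\in\mathcal X^n$, and two datasets are \emph{adjacent} if they differ in at most one position. Parameters lie in the Euclidean ball $\cC_R\subset\R^d$ of radius $R$, and $\Pi$ is the projection onto it. Throughout, every loss $f(\cdot\,;\mathbf d)$ is $L$-smooth, $M$-Lipschitz and $m$-strongly convex on $\cC_R$ with $m>0$ (see Appendix~\ref{apx:def}). The step size satisfies $0<\eta\le 1/L$, and $\sigma>0$.

Fix a partition $\cB=(\cB^0,\dots,\cB^{n/b-1})$ of $[n]$ into mini-batches of size $b$. An \emph{epoch} of PNSGD on $\cD$ performs, for $j=0,\dots,n/b-1$, the step
\begin{equation}\label{eq:step}
a=x-\frac{\eta}{b}\sum_{i\in\cB^j}\nabla f(x;\mathbf d_i),
\qquad x\leftarrow\Pi(a+\xi),
\qquad \xi\sim\mathcal N(0,2\eta\sigma^2I_d),
\end{equation}
with fresh noise $\xi$ each time. We call $a$ the \emph{center} of the step. \emph{Learning} runs $T$ epochs on $\cD$, starting from a sample of an arbitrary distribution $\nu_0$ on $\cC_R$. \emph{Unlearning} continues from the result for $K$ epochs on $\cD'$, and we write $\rho_K$ for the law of its output. \emph{Retraining} is learning on $\cD'$, and we write $\nu_T'$ for the law of its output. This is Algorithm~1 of~\cite{chien}. We abbreviate
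\[
c=1-\eta m\in[0,1),\qquad q=c^{n/b},\qquad \beta=\frac{2\eta M}{b},\qquad
G_t=\min\Big(\beta\,\frac{1-q^t}{1-q},\,2R\Big),\quad G_0=0 .
\]

\begin{definition}[R\'enyi difference and R\'enyi unlearning~\cite{chien}]
For $\alpha>1$ let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$, with value $+\infty$ unless $P\ll Q$. Let $d_\alpha(P,Q)$ be the larger of $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$. The procedure satisfies $(\alpha,\varepsilon)$-R\'enyi unlearning (RU) if $d_\alpha(\rho_K,\nu_T')\le\varepsilon$ for all adjacent $\cD,\cD'$.
\end{definition}

\subsection{Converting a Distance between Centers to a R\'enyi Divergence Bound}

The following lemma is the only place where we estimate a divergence. Its proof, in Appendix~\ref{apx:gauss}, completes a square and applies Jensen's inequality.

\begin{lemma}[One Gaussian step]\label{lem:gauss}
Let $\xi\sim\mathcal N(0,2\eta\sigma^2I_d)$ be independent of a pair of random vectors $(A,A')$, and let $\mu,\mu'$ be the laws of $\Pi(A+\xi)$ and $\Pi(A'+\xi)$. Then for $\alpha>1$,
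\begin{equation}\label{eq:gauss}
d_\alpha(\mu,\mu')\le\frac1{\alpha-1}\log\E\exp\Big(\frac{\alpha(\alpha-1)\|A-A'\|^2}{4\eta\sigma^2}\Big).
\end{equation}
In particular, $d_\alpha(\mu,\mu')\le\alpha\Delta^2/(4\eta\sigma^2)$ if $\|A-A'\|\le\Delta$ almost surely.
\end{lemma}

\section{Certified Unlearning Guarantee for PNSGD}

\subsection{Unlearning One Data Point}\label{sec:single}

The bound of~\cite{chien} is expressed through the quantities
\begin{equation}\label{eq:eps}
\varepsilon_1(\alpha)=\frac{\alpha(2R)^2}{2\eta\sigma^2}\,q^{2T},\qquad
\varepsilon_2(\alpha)=\frac{\alpha Z_\cB^2}{2\eta\sigma^2}\,q^{2K},\qquad
Z_\cB=2Rq^T+G_T .
\end{equation}

\begin{theorem}[RU guarantee, fixed $\cB$]\label{thm:main}
Let $T,K\ge1$ and $\alpha>1$, and put $\Delta=2Rq^T+q^KG_{\max(T-K,0)}$. For every $\cB$ and all adjacent $\cD,\cD'$,
\begin{equation}\label{eq:main}
d_\alpha(\rho_K,\nu_T')\le\frac{\alpha\Delta^2}{4\eta\sigma^2}\le\varepsilon_1(\alpha)+\varepsilon_2(\alpha).
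\end{equation}
This holds even if learning and retraining start from different distributions on $\cC_R$.
\end{theorem}

Theorem~3.2 of~\cite{chien} asserts $(\alpha,\varepsilon)$-RU with
\[
\varepsilon=\frac{\alpha-1/2}{\alpha-1}\big(\varepsilon_1(2\alpha)+\varepsilon_2(2\alpha)\big)
=\frac{2\alpha-1}{\alpha-1}\big(\varepsilon_1(\alpha)+\varepsilon_2(\alpha)\big).
\]
Since $(2\alpha-1)/(\alpha-1)>2$, it follows from Theorem~\ref{thm:main}. A factor $2$ of the gain comes simply from using the full noise variance $2\eta\sigma^2$, where the proof in~\cite{chien} uses $\eta\sigma^2$.

Besides Lemma~\ref{lem:gauss} we need one deterministic estimate, proved in Appendix~\ref{apx:epoch}.

\begin{lemma}[One epoch with shared noise]\label{lem:epoch}
Run one epoch from each of $x,x'\in\cC_R$ with the same $\cB$ and the same noise vectors, on datasets that differ in at most $h$ positions. The endpoints $x_+,x_+'$ and the centers $a,a'$ of the last step satisfy
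\[
\|x_+-x_+'\|\le\|a-a'\|\le q\|x-x'\|+h\beta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the two initial points and the noise for $T+K$ epochs, all independently. The first run learns on $\cD$ in epochs $1,\dots,T$ and unlearns on $\cD'$ in epochs $T+1,\dots,T+K$. The second run starts at the end of epoch $K$ and trains on $\cD'$ with the noise of epochs $K+1,\dots,K+T$. Their outputs have laws $\rho_K$ and $\nu_T'$. These outputs are $\Pi(A+\xi)$ and $\Pi(A'+\xi)$, where $\xi$ is the last noise vector and $A,A'$ are the last centers. The pair $(A,A')$ is determined by the initial points and the earlier noise, so it is independent of $\xi$. By Lemma~\ref{lem:gauss}, the first inequality follows once we show $\|A-A'\|\le\Delta$.

For $e\ge K$ let $\delta_e$ be the distance between the runs at the end of epoch $e$. Both lie in $\cC_R$, so $\delta_e\le2R$. Apply Lemma~\ref{lem:epoch} to each epoch $e>K$, with $h=1$ if $e\le T$ and $h=0$ otherwise. If $K\ge T$, all $T$ of these epochs have $h=0$, and $\|A-A'\|\le q^T\delta_K\le\Delta$. If $K<T$, the first $T-K$ of them give
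\[
\delta_T\le\min\Big(2Rq^{T-K}+\beta\,\frac{1-q^{T-K}}{1-q},\,2R\Big)\le 2Rq^{T-K}+G_{T-K},
\]
and the remaining $K$ give $\|A-A'\|\le q^K\delta_T\le\Delta$.

For the second inequality, $G_{\max(T-K,0)}\le Z_\cB$ implies $\Delta^2\le2(2R)^2q^{2T}+2Z_\cB^2q^{2K}$.
\end{proof}

\begin{remark}
The conditions $T,K\ge1$ are implicit in~\cite{chien} and cannot be dropped. If $T=0$ and $\nu_0$ is a point mass, the divergence is infinite. For $K=0$, take $d=n=b=T=1$, $\eta=1/2$ and $f(x;\mathbf d)=x^2/2-\mathbf d\,x$ with $\mathbf d=\pm r$. As $r\to\infty$ the two outputs concentrate at $\pm R$, so the divergence is unbounded, while~\eqref{eq:eps} stays bounded.
\end{remark}

\textbf{The convergent case.} Although the proof uses no stationary distribution, it also gives the statements that mention one. Let $\nu_{\cD|\cB}$ be the unique distribution preserved by an epoch on $\cD$ (Appendix~\ref{apx:stationary}).

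\begin{corollary}\label{cor:conv}
If unlearning starts from $\nu_{\cD|\cB}$, then for $K\ge1$ and $\cD'$ adjacent to $\cD$,
\[
d_\alpha(\rho_K,\nu_{\cD'|\cB})\le\frac{\alpha\,q^{2K}}{4\eta\sigma^2}\min\Big(\frac{\beta}{1-q},\,2R\Big)^2 .
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, start learning from $\nu_{\cD|\cB}$ and retraining from $\nu_{\cD'|\cB}$. The two output laws then do not depend on $T$. Let $T\to\infty$.
\end{proof}

This is~\cite[Corollary~3.7]{chien} with half the constant.

\textbf{The bound in terms of $W_\infty$.} The explicit $Z_\cB$ in~\eqref{eq:eps} is the one with which~\cite{chien} restates its theorem in the appendix. Its main text presents this value as an upper bound on the $W_\infty$ distance between $\nu_{\cD'|\cB}$ and the law $\rho_0$ of the learned model.\footnote{The display there has $\rho_K$ in place of $\rho_0$. We read this as a misprint, since both the proof sketch and the proof use $\rho_0$.} Here $W_\infty(\mu,\nu)$ is the infimum of all $w$ such that $\mu$ and $\nu$ can be coupled within distance $w$ almost surely. The guarantee also holds with the exact distance, as we show in Appendix~\ref{apx:winf}.

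\begin{corollary}\label{cor:winf}
Both inequalities in~\eqref{eq:main} remain true with $Z_\cB=W_\infty(\rho_0,\nu_{\cD'|\cB})$ and $\Delta=2Rq^T+q^KZ_\cB$.
\end{corollary}

\textbf{Randomized $\cB$.} Suppose that $\cB$ is uniformly random and independent of the request, and give both runs the same $\cB$. If the replaced record lies in $\cB^j$, inequality~\eqref{eq:unrolled} lets us replace $\beta$ by $c^{n/b-1-j}\beta$ in the proof of Theorem~\ref{thm:main}. Call the resulting distance bound $\Delta_j$. Since $j$ is uniform, \eqref{eq:gauss} gives $(\alpha,\varepsilon)$-RU with
\[
\varepsilon=\frac1{\alpha-1}\log\Big(\frac bn\sum_{j=0}^{n/b-1}\exp\frac{\alpha(\alpha-1)\Delta_j^2}{4\eta\sigma^2}\Big),
\]
which is the counterpart of~\cite[Corollary~3.8]{chien} for retraining with $T$ epochs.

\subsection{Unlearning Multiple Data Points}

The proof depends on the datasets only through the number of positions in which they differ during each epoch. Sequential and batch requests are therefore covered by a single statement.

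\begin{corollary}\label{cor:multi}
Fix $\cB$, integers $E\ge T\ge1$ and datasets $\cD_1,\dots,\cD_E,\cD'$, where $\cD_e$ differs from $\cD'$ in $h_e$ positions. Let $\rho$ be the law of PNSGD after $E$ epochs, where epoch $e$ uses $\cD_e$. Then
\[
d_\alpha(\rho,\nu_T')\le\frac{\alpha}{4\eta\sigma^2}\Big(2Rq^T+\beta\sum_{e=E-T+1}^{E}h_e\,q^{E-e}\Big)^2 .
\]
\end{corollary}

\begin{proof}
Start retraining at the end of epoch $E-T$, with shared noise. The distance at that time is at most $2R$. Apply Lemma~\ref{lem:epoch} to each of the last $T$ epochs, and then Lemma~\ref{lem:gauss}.
\end{proof}

For example, suppose that $S$ requests are fixed in advance, and that request $s$ replaces $r_s$ records and is followed by $K_s$ epochs. A request contributes to $h_e$ only in the epochs before it arrives. The expression in parentheses is thus at most
\[
2Rq^T+\frac{\beta}{1-q}\sum_{s=1}^S r_s\,q^{K_s+\dots+K_S}.
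\]
For $r_s=1$, the second term is what the recursion of~\cite[Theorem~3.11]{chien} gives without its truncations at $2R$. That result assumes converged training, and the first term is the only price we pay for removing the assumption.

\section{Limitations and Conclusion}

\textbf{Limitation.} Only the last noise vector is used to hide the distance between the runs. This suffices for the main theorem of~\cite{chien}, but spreading the distance over many steps~\cite{chewi,bok} gives sharper bounds when $c$ is close to $1$. For the same reason we do not recover the $1/K$ rate that~\cite[Corollary~3.10]{chien} states separately for losses that are convex but not strongly convex. Like that work, we treat only non-adaptive requests.

\textbf{Conclusion.} Once retraining is scheduled to end together with unlearning, the R\'enyi unlearning guarantee for PNSGD reduces to a distance bound followed by the Gaussian mechanism. The convergent, randomized, sequential and batch versions follow from the same two lemmas.

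\appendix

\section{Standard definitions and facts}\label{apx:def}

Our assumptions on $f=f(\cdot\,;\mathbf d)$ mean that for all $x,y\in\cC_R$,
\[
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad
\|\nabla f(x)\|\le M,\qquad
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge m\|x-y\|^2 .
\]
We impose them only on $\cC_R$, since no function is both Lipschitz and strongly convex on all of $\R^d$.

We use two textbook facts. The projection $\Pi$ is $1$-Lipschitz, and the map $x\mapsto x-\eta\nabla f(x)$ is $c$-Lipschitz on $\cC_R$. For $f\in C^2$ the second holds because the Jacobian $I-\eta\nabla^2f$ is symmetric with eigenvalues in $[1-\eta L,1-\eta m]\subseteq[0,c]$. For general $f$, convolve with a smooth probability density supported in the ball of radius $r$. This preserves $m$ and $L$ on $\cC_{R-r}$. Letting $r\to0$ gives the claim in the interior of $\cC_R$, and continuity extends it to the boundary.

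\section{Proof of Lemma~\ref{lem:gauss}}\label{apx:gauss}

Let $p$ be the density of $\xi$, and let $P,Q$ be the laws of $(A,A',A+\xi)$ and $(A,A',A'+\xi)$. By independence, $dP/dQ$ equals $\ell(a,a',u)=p(u-a)/p(u-a')$. Completing the square,
\[
\alpha\|u-a\|^2+(1-\alpha)\|u-a'\|^2=\|u-\alpha a-(1-\alpha)a'\|^2-\alpha(\alpha-1)\|a-a'\|^2,
\]
and hence
\[
\E_Q\,\ell^\alpha=\E\int p(u-A)^\alpha\,p(u-A')^{1-\alpha}\,du
=\E\exp\Big(\frac{\alpha(\alpha-1)\|A-A'\|^2}{4\eta\sigma^2}\Big).
\]
The laws $\mu,\mu'$ are the images of $P,Q$ under $(a,a',u)\mapsto\Pi u$, so $\frac{d\mu}{d\mu'}(\Pi u)=\E_Q[\ell\mid\Pi u]$. Jensen's inequality gives $\E_{\mu'}(d\mu/d\mu')^\alpha\le\E_Q\,\ell^\alpha$. Exchanging $A$ and $A'$ bounds the other direction. \qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{apx:epoch}

Let $x^j,x'^j$ be the iterates before step $j$, let $a^j,a'^j$ be the centers of that step, and let $h^j$ count the positions of $\cB^j$ where the datasets differ. By~\eqref{eq:step} and Appendix~\ref{apx:def}, the center is an average of $c$-Lipschitz functions of the iterate. For a fixed iterate, replacing one record moves the center by at most $2\eta M/b=\beta$. The noise is shared and $\Pi$ is $1$-Lipschitz, so
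\[
\|x^{j+1}-x'^{j+1}\|\le\|a^j-a'^j\|\le c\,\|x^j-x'^j\|+h^j\beta .
\]
Chaining these inequalities over the epoch gives
\begin{equation}\label{eq:unrolled}
\|x_+-x_+'\|\le\|a-a'\|\le q\|x-x'\|+\beta\sum_{j=0}^{n/b-1}c^{n/b-1-j}\,h^j .
\end{equation}
The sum is at most $h$, because $c\le1$ and the mini-batches partition $[n]$. \qed

\section{Existence of the stationary distribution}\label{apx:stationary}

This is needed only to state Corollaries~\ref{cor:conv} and~\ref{cor:winf}, and Doeblin's classical argument suffices. Every center lies in $\cC_{R+\eta M}$, so the density of $a+\xi$ given $a$ has a positive lower bound on $\cC_R$ that does not depend on $a$. Since $\Pi$ fixes $\cC_R$, the transition kernel $H$ of an epoch satisfies $H(x,\cdot)\ge\theta U$ for all $x\in\cC_R$, where $U$ is uniform on $\cC_R$ and $\theta>0$. Thus $\mu\mapsto\mu H$ contracts total variation distance by the factor $1-\theta$. By Banach's fixed point theorem it has a unique fixed point $\nu_{\cD|\cB}$, to which its iterates converge from every initial law.

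\section{Proof of Corollary~\ref{cor:winf}}\label{apx:winf}

Keep the noise and the retraining run from the proof of Theorem~\ref{thm:main}, with last center $A'$. With the same noise, run all $T+K$ epochs on $\cD'$ from an independent sample of $\nu_{\cD'|\cB}$. Let $\tilde x$ be the state of this run after epoch $T$, and let $\tilde A$ be its last center. Then $\tilde x\sim\nu_{\cD'|\cB}$, and Lemma~\ref{lem:epoch} with $h=0$ gives $\|\tilde A-A'\|\le2Rq^T$.

Fix $w>W_\infty(\rho_0,\nu_{\cD'|\cB})$ and a coupling of these two laws within distance $w$. Using fresh randomness, draw $y$ from this coupling conditionally on $\tilde x$. Then $y\sim\rho_0$, $\|y-\tilde x\|\le w$ almost surely, and $y$ is independent of the noise of epochs $T+1,\dots,T+K$. Unlearn from $y$ with that noise. The output has law $\rho_K$, and its last center $A$ satisfies $\|A-\tilde A\|\le q^Kw$ by Lemma~\ref{lem:epoch}.

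Hence $\|A-A'\|\le2Rq^T+q^Kw$ almost surely, and $(A,A')$ is independent of the last noise vector. Apply Lemma~\ref{lem:gauss} and let $w$ decrease to $W_\infty(\rho_0,\nu_{\cD'|\cB})$ to obtain the first inequality in~\eqref{eq:main}. The second follows from $(u+v)^2\le2u^2+2v^2$. \qed

\end{document}
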